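\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{oss}[thm]{Remark}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\DD{\mathcal{D}}
\def\II{\mathcal{I}}
\def\LL{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Optimal growth of the control operator in the bilinear control of parabolic evolution equations. Application to Fokker--Planck and degenerate equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how unbounded the operator $B$ may be if the equation
\[
u'(t)+Au(t)+p(t)Bu(t)=0
\]
is to be locally exactly controllable to its ground state solution by a scalar control $p$. Here $A\ge0$ is self-adjoint with compact resolvent, and the linearized problem is null controllable at cost $e^{\nu/T}$. Alabau-Boussouira, Cannarsa and Urbani proved controllability when $B$ is dominated by $A^{1/2}$. Suppose that the quadratic form of $B$ is bounded by a multiple of that of $I+A$, as it is in their setting. We show that $A^{1/2}$ can be replaced by $f(A)$, for any nondecreasing $f\ge1$ with $\int_1^\infty\lambda^{-2}\log f(\lambda)\,d\lambda<\infty$.

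This is optimal whenever the eigenvalues of $A$ satisfy a gap and a doubling condition, for instance for the one-dimensional Laplacian. If the integral diverges, we construct a well-posed system that meets all the other hypotheses, and in which no trajectory reaches the ground state solution except that solution itself. Without the bound on the quadratic form, the optimal condition is domination by $I+A$. As an application, we extend the controllability of a degenerate Neumann problem from the exponents $\alpha\le4/3$ to all $\alpha<2$, with solutions in the sense of Feller semigroups when $\alpha>3/2$.
\end{abstract}

\section{Introduction}
In \cite{acu1,acu2,acu3}, Alabau-Boussouira, Cannarsa and Urbani developed a control theory for the problem
\begin{equation}\label{u}
\begin{cases}
u'(t)+Au(t)+p(t)Bu(t)=0,&t\in(0,T)\\
u(0)=u_0
\end{cases}
\end{equation}
in a Hilbert space $(X,\langle\cdot,\cdot\rangle,\norm{\cdot})$, where
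\begin{itemize}
\item[i)] $A\ge0$ is self-adjoint with compact resolvent, with eigenvalues $\lambda_1\le\lambda_2\le\dots$ and orthonormal eigenfunctions $\varphi_1,\varphi_2,\dots$,
\item[ii)] $B:D(B)\subset X\to X$ is linear,
\item[iii)] the control $p$ is a real function of time.
\end{itemize}
For bounded $B$, the theorem of Ball, Marsden and Slemrod \cite{bms} excludes exact controllability to arbitrary states. One aims instead at the ground state solution $\psi_1(t)=e^{-\lambda_1t}\varphi_1$.

The criterion of \cite{acu2,acu3} involves the linear problem
\begin{equation}\label{y}
y'(t)+Ay(t)+p(t)B\varphi_1=0,\qquad y(0)=y_0.
\end{equation}
The pair $\{A,B\}$ is \emph{$1$-null controllable} in time $\tau$ if every $y_0\in X$ can be brought to $y(\tau)=0$ with $\norm{p}_{L^2(0,\tau)}\le N\norm{y_0}$. The least such $N$ is the \emph{control cost} $N(\tau)$. The hypothesis is that $\{A,B\}$ is $1$-null controllable in any time and that, for some $\nu,T_0>0$,
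\begin{equation}\label{cost}
N(\tau)\le e^{\nu/\tau},\qquad\forall\,0<\tau\le T_0.
\end{equation}
Under \eqref{cost}, every $u_0$ near $\varphi_1$ can be steered to $\psi_1(T)$. This is proved in \cite{acu2} for bounded $B$, and in \cite[Theorem 3.1]{acu3} when
\begin{equation}\label{half}
D(A^{1/2})\hookrightarrow D(B),
\end{equation}
which allows the control to act on a drift.

Bounded control operators have also been treated on networks \cite{cdu} and for nonlinear heat equations \cite{dpu}. The passage from a cost estimate such as \eqref{cost} to a nonlinear result goes back to Liu, Takahashi and Tucsnak \cite{ltt}; see \cite{mar} for a recent abstract account. With that method and bounded controls, Beauchard and Marbach \cite{bm} handle the one-dimensional Neumann heat equation with a control term acting from $H^1$ into its dual, hence of the same order as the diffusion. We know of no result for operators of higher order than $A$, and of no example showing that some restriction on the order is needed. The obstructions in \cite{bmo,bm} concern a different situation, in which the linearized problem misses a direction.

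In this paper we find how far \eqref{half} can be relaxed. A \emph{weight} is a nondecreasing function $f:[0,\infty)\to[1,\infty)$. We say that $B$ is \emph{dominated by} $f(A)$ if $D(f(A))\subset D(B)$ and $\norm{B\varphi}\le C\norm{f(A)\varphi}$ on $D(f(A))$. Besides domination by $(I+A)^{1/2}$, hypothesis \eqref{half} implies the form bound
\begin{equation}\label{form}
|\langle B\varphi,\varphi\rangle|\le C_B\langle(I+A)\varphi,\varphi\rangle,\qquad\forall\,\varphi\in\DD:=\operatorname{span}\{\varphi_k\},
\end{equation}
which puts no restriction on the skew-symmetric part of $B$. Under \eqref{cost} and \eqref{form}, we prove that local exact controllability holds as soon as $B$ is dominated by $f(A)$ with
\begin{equation}\label{log}
\II(f):=\int_1^\infty\frac{\log f(\lambda)}{\lambda^2}\,d\lambda<\infty.
\end{equation}
Every power of $A$ is allowed, and so is $\exp(A^\theta)$ for $0<\theta<1$.

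Our main contribution is that \eqref{log} cannot be weakened. Let $A$ satisfy a gap and a doubling condition, as in all the applications of \cite{acu3}. For every weight with $\II(f)=\infty$ we construct an operator $B$, dominated by $f(A)$, which is skew-adjoint up to a bounded term and satisfies \eqref{cost}. Problem \eqref{u} is then well posed for every $p\in L^1(0,T)$, but $u(T)=\psi_1(T)$ forces $p=0$ and $u_0=\varphi_1$.

The positive part combines the time iteration of \cite{acu2} with the frequency cut-offs and dissipation phases of Lebeau and Robbiano \cite{lr}. These act as the smoothing operators of a Nash--Moser scheme \cite{mo}. The integral \eqref{log} is classical in the theory of quasi-analytic functions \cite{ko}, and it appears in KAM theory as the Brjuno--R\"ussmann condition \cite{po}. The counterexample rests on a quantity of fixed sign, like the obstructions quoted above. Since no direction is lost here, this quantity has to compete with the linear terms. We achieve this by superposing rotations with dyadic speeds, whose second order effects add up to an effect of first order.

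Section \ref{Prel} introduces the notions of solution. In Section \ref{Main} we prove the result just described, Theorem \ref{main}. In Section \ref{Sym} we drop \eqref{form} and show that, under the gap condition, the limit is then domination by $I+A$. Section \ref{App} contains applications to
\begin{itemize}
\item[a)] the Fokker--Planck equation with controlled terms of higher order,
\item[b)] the degenerate Neumann problem of \cite[Section 5.4]{acu3}, for the exponents $4/3<\alpha<2$ that are not covered there.
\end{itemize}

\section{Preliminaries}\label{Prel}
Throughout, $X$ is a real, separable, infinite-dimensional Hilbert space and $A$ is as in i). We set $\norm{x}_s=\norm{(I+A)^sx}$ and $V=D(A^{1/2})$, and we also write $\langle\cdot,\cdot\rangle$ for the duality between $V'$ and $V$. The orthogonal projection onto $\operatorname{span}\{\varphi_k:\lambda_k\le\Lambda\}$ is denoted by $\Pi_\Lambda$. The constant $C$ may change at each occurrence.

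Some statements require the gap, doubling or rank condition. These ask, respectively, for positive constants $\gamma$, $K$, $q$, $b_*$ such that
\begin{gather}
\sqrt{\lambda_{k+1}-\lambda_1}-\sqrt{\lambda_k-\lambda_1}\ge\gamma,\qquad\forall\,k\ge1,\label{gap}\\
\lambda_{2k}\le K\lambda_k,\qquad\forall\,k\ge2,\label{doub}\\
\langle B\varphi_1,\varphi_1\rangle\ne0\quad\text{and}\quad(\lambda_k-\lambda_1)^q|\langle B\varphi_1,\varphi_k\rangle|\ge b_*,\qquad\forall\,k\ge2.\label{rank}
\end{gather}

\begin{thm}[{\cite[Theorem 1.2]{acu2}, \cite[Theorem 5.1]{acu3}}]\label{suff}
If \eqref{gap} and \eqref{rank} hold, then $\{A,B\}$ is $1$-null controllable in any time and satisfies \eqref{cost}.
\end{thm}

We use three notions of solution of \eqref{u}. The first is that of a \emph{strict solution}, which belongs to $H^1(0,T;X)\cap L^2(0,T;D(A))$ and satisfies the equation almost everywhere.

The second serves for the negative results. Let $\DD\subset D(B^*)$ and $p\in L^1(0,T)$. A \emph{weak solution} is a bounded function $u:[0,T]\to X$ with $u(0)=u_0$, whose coefficients $u_k=\langle u,\varphi_k\rangle$, $k\ge1$, are absolutely continuous and satisfy
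\[
u_k'+\lambda_ku_k+p\langle u,B^*\varphi_k\rangle=0\quad\text{a.e.}
\]

The third is needed when $B$ has higher order than $A$, because $A+cB$ may then require additional boundary conditions that depend on $c$. Assume \eqref{form} with $C_B\ge1$. The symmetric part of $B|_\DD$ extends to a symmetric operator $B_s:V\to V'$ of norm at most $C_B$. The operator $B_a:=B-B_s:\DD\to V'$ satisfies $\langle B_a\varphi,\varphi\rangle=0$. For $|c|\le c_0:=1/(2C_B)$, let $\Gamma_c:D(\Gamma_c)\subset V\to V'$ be maximal among the linear extensions of $cB_a$ such that $\langle\Gamma_cx,x\rangle\ge0$. It exists by Zorn's lemma. Set
\[
L_cx=Ax+cB_sx+\Gamma_cx,\qquad D(L_c)=\{x\in D(\Gamma_c):Ax+cB_sx+\Gamma_cx\in X\}.
\]
We call any such family $\{L_c\}$ a \emph{realization} of $\{A,B\}$.

\begin{prop}\label{real}
For every realization, $L_0=A$, $L_c=A+cB$ on $\DD$, and $-L_c$ generates a strongly continuous semigroup on $X$. Moreover, for $x\in D(L_c)$ and $\varphi\in\DD$,
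\begin{gather}
\langle L_cx,x\rangle\ge\tfrac12\norm{x}_{1/2}^2-\norm{x}^2,\label{coer}\\
\langle L_cx,\varphi\rangle=\langle x,A\varphi\rangle+2c\langle B_sx,\varphi\rangle-c\langle B\varphi,x\rangle.\label{weak}
\end{gather}
\end{prop}

\begin{proof}
For $x\in D(\Gamma_c)$, the function $t\mapsto\langle\Gamma_c(x+t\varphi),x+t\varphi\rangle$ is affine and nonnegative. Hence $\langle\Gamma_cx,\varphi\rangle=-c\langle B_a\varphi,x\rangle$. This gives \eqref{weak}. It also gives $\Gamma_0=0$, with domain $V$ by maximality, so $L_0=A$. Inequality \eqref{coer} follows from $|c|C_B\le1/2$.

Let $\mathcal R=I+A:V\to V'$ be the Riesz isomorphism. The operator $\mathcal R^{-1}\Gamma_c$ is densely defined and maximal accretive in $V$. By Phillips' theorem \cite{ph}, $I+\mathcal R^{-1}\Gamma_c$ is onto, with inverse of norm at most $1$. Since $c\mathcal R^{-1}B_s$ has norm at most $1/2$, a Neumann series shows that $\mathcal R+cB_s+\Gamma_c$ maps $D(\Gamma_c)$ onto $V'$. Thus $I+L_c$ maps $D(L_c)$ onto $X$. As $L_c+\frac12I$ is accretive by \eqref{coer}, the Lumer--Phillips theorem applies.
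\end{proof}

A \emph{step control} is a function $p:[0,T)\to[-c_0,c_0]$ which is a step function, with finitely many steps, on $[0,T']$ for every $T'<T$. Once a realization is fixed, the solution of \eqref{u} is uniquely defined on $[0,T)$ by following $e^{-tL_c}$ on each interval where $p=c$. We say that $p$ \emph{steers} $u_0$ to $\psi_1(T)$ if $u(t)\to\psi_1(T)$ in $X$ as $t\uparrow T$. Under \eqref{half} the only realization is $L_c=A+cB$ on $D(A)$, and we recover the solutions of \cite{acu3}. If $\DD\subset D(B^*)$, then \eqref{weak} shows that the solutions of any realization are weak solutions.

\begin{oss}\label{shift}
In all proofs we may assume $\lambda_1=0$, so that $\psi_1\equiv\varphi_1$. Indeed, replace $A$, $u$, $f$ by $A-\lambda_1I$, $e^{\lambda_1t}u$, $f(\cdot+\lambda_1)$. Multiplying the state and the control in \eqref{y} by $e^{\lambda_1t}$ shows that \eqref{cost} is preserved, with a larger $\nu$. The other hypotheses are preserved too, up to the constants, and $c_0$ may have to be decreased.
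\end{oss}

We now compare \eqref{u} with \eqref{y}, for $\lambda_1=0$. Let $0<\tau\le1$, let $p$ be a step function on $[0,\tau]$ with $|p|\le c_0$, and let $v_0\in D(A^m)$. Write $\varphi_1+v$ for the solution of \eqref{u} starting from $\varphi_1+v_0$, and $y$ for the solution of \eqref{y} starting from $v_0$. With $\varepsilon:=\norm{v_0}_m+\norm{p}_{L^\infty}$, the estimates we need are
\begin{equation}\label{est}
\sup_{t\in[0,\tau]}\norm{v(t)}\le C_1\varepsilon,\qquad\norm{\Pi_\Lambda(v(\tau)-y(\tau))}\le C_1g(\Lambda)\varepsilon^2,\quad\forall\,\Lambda\ge1,
\end{equation}
where $g$ is a weight and $C_1$ does not depend on $\tau,p,v_0,\Lambda$.

\begin{prop}\label{propest}
Let $\lambda_1=0$.
\begin{itemize}
\item[(a)] If $B$ satisfies \eqref{form} and is dominated by $f(A)$, then every realization satisfies \eqref{est} with $m=0$ and $g(\lambda)=(1+\lambda)f(\lambda)$.
\item[(b)] If $B$ is dominated by $I+A$, there is $c_0>0$ such that \eqref{u} has a unique strict solution for every $u_0\in V$ and every measurable $p$ with $|p|\le c_0$. These solutions satisfy \eqref{est} with $m=1/2$ and $g(\lambda)=1+\lambda$.
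\end{itemize}
\end{prop}

\begin{proof}
(a) On an interval where $p=c$ we have $v'+L_cv+cB\varphi_1=0$. If $v$ starts in $D(L_c)$, then \eqref{coer} and \eqref{weak} give
\begin{gather*}
\frac{d}{dt}\norm{v}^2+\norm{v}_{1/2}^2\le3\norm{v}^2+c^2\norm{B\varphi_1}^2,\\
\frac{d}{dt}\langle v,\varphi\rangle+\langle v,A\varphi\rangle+c\langle B\varphi_1,\varphi\rangle=c\langle B\varphi,v\rangle-2c\langle B_sv,\varphi\rangle,\qquad\varphi\in\DD.
\end{gather*}
The difference of two solutions satisfies the first relation without its last term. So the integrated forms of both relations extend by density to all data in $X$. By Gronwall's lemma,
\[
\sup_{t\in[0,\tau]}\norm{v(t)}^2+\int_0^\tau\norm{v}_{1/2}^2\,dt\le C\varepsilon^2.
\]
If $\varphi=\Pi_\Lambda\varphi$, the right-hand side of the second relation is bounded by $C|c|g(\Lambda)\norm{v}_{1/2}\norm{\varphi}$. Therefore $w=\Pi_\Lambda(v-y)$ satisfies $w(0)=0$ and $\norm{w'+Aw}\le C|p|g(\Lambda)\norm{v}_{1/2}$. Duhamel's formula yields \eqref{est}.

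(b) By maximal regularity \cite[Theorem 2.1]{acu3}, the solution of $z'+Az=h$, $z(0)=v_0$, is strict and satisfies
\[
\norm{z}_{H^1(0,\tau;X)}+\norm{z}_{L^2(0,\tau;D(A))}\le C\big(\norm{v_0}_{1/2}+\norm{h}_{L^2(0,\tau;X)}\big),
\]
uniformly in $\tau\le1$. Take $h=-pBv-pB\varphi_1$. If $c_0$ is small, $v\mapsto z$ is a contraction of $L^2(0,\tau;D(A))$, and its fixed point is bounded by $C\varepsilon$ in both norms above. Hence $\sup\norm{v}\le C\varepsilon$ and $\norm{v(\tau)-y(\tau)}\le\int_0^\tau\norm{pBv}\,dt\le C\varepsilon^2$. Strict solutions are continuous with values in $V$, so longer intervals are covered in finitely many steps.
\end{proof}

\section{Main result}\label{Main}

\begin{thm}\label{main}
Let $f$ be a weight.
\begin{itemize}
\item[(i)] Suppose that $\II(f)<\infty$. Let $B$ be dominated by $f(A)$, let \eqref{cost} and \eqref{form} hold, and fix any realization. Then for all $T,\eta>0$ there is $R>0$ such that every $u_0\in X$ with $\norm{u_0-\varphi_1}<R$ is steered to $\psi_1(T)$ by a step control with $|p|\le\eta$.
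\item[(ii)] Suppose that $\II(f)=\infty$ and that $A$ satisfies \eqref{gap} and \eqref{doub}. Then there exist a skew-adjoint operator $S$ with $S\varphi_1=0$, and a vector $b\perp\varphi_1$, such that
\begin{equation}\label{B}
B=S+I+\langle\,\cdot\,,\varphi_1\rangle b
\end{equation}
has the following properties.
\begin{itemize}
\item[1.] $B$ is dominated by $f(A)$ and satisfies \eqref{form} and \eqref{rank}, hence also \eqref{cost}.
\item[2.] For all $T>0$, $p\in L^1(0,T)$ and $u_0\in X$, problem \eqref{u} has a unique weak solution. It belongs to $C([0,T];X)$, and $\norm{u(t)}\le e^{(1+\norm{b})\norm{p}_{L^1}}\norm{u_0}$.
\item[3.] If this solution satisfies $u(T)=\psi_1(T)$, then $p=0$ a.e.\ and $u_0=\varphi_1$.
\end{itemize}
\end{itemize}
\end{thm}

\begin{oss}
For $f(\lambda)=\exp\big(\lambda/\log^\beta(e^\beta+\lambda)\big)$, case (i) occurs if $\beta>1$ and case (ii) if $0<\beta\le1$.

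Deleting $S$ from \eqref{B} leaves the linear problem \eqref{y} unchanged and gives a bounded operator, for which \eqref{u} is locally controllable by \cite{acu2}. So the obstruction is due to $S$ alone. Since property 3 holds for every $T$, it also rules out the semi-global results \cite[Theorems 4.1 and 4.2]{acu3} for this operator.
\end{oss}

\subsection{Proof of Theorem \ref{main} (i)}
By Remark \ref{shift} and Proposition \ref{propest} (a), it suffices to prove the next statement. It applies to any notion of solution that can be concatenated in time and that follows $e^{-tA}$ while $p=0$.

\begin{prop}\label{iter}
Let $\lambda_1=0$ and assume \eqref{cost}. Suppose that \eqref{est} holds for some $m\ge0$ and some weight $g(\lambda)\ge1+\lambda$ with $\II(g)<\infty$. Then the conclusion of Theorem \ref{main} (i) holds.
\end{prop}

\begin{proof}
For large $n$, define
\[
a_n=\Big(\frac{10}9\Big)^n,\qquad\Lambda_n=\frac12\sup\{\lambda:g(\lambda)\le e^{a_n/9}\},\qquad T_n=\frac{9\nu}{a_n}+\frac{a_n}{\Lambda_n}.
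\]
Then $\Lambda_n\to\infty$ and $\Lambda_n\le g(\Lambda_n)\le e^{a_n/9}$. If $\lambda>2\Lambda_n$, then $a_n<9\log g(\lambda)$. Summing over the indices with $\Lambda_n\ge1$, we get
\[
\sum_n\frac{a_n}{\Lambda_n}=2\int_2^\infty\Big(\sum_{n:\,2\Lambda_n<\lambda}a_n\Big)\frac{d\lambda}{\lambda^2}\le180\,\II(g)<\infty.
\]
So $\sum T_n<\infty$, and we can fix $n_0$ with $3\sum_{n\ge n_0}T_n\le\min\{T/2,T_0,1\}$. We shall increase $n_0$ below, independently of $T$ and $u_0$. Set $\tau_n=T-3\sum_{j\ge n}T_j$ and $v=u-\varphi_1$. We construct $p$ so that
\begin{equation}\label{ind}
\norm{v(\tau_n)}_m\le e^{-a_n},\qquad\forall\,n\ge n_0.
\end{equation}

\textbf{First step.} Take $p=0$ on $[0,\tau_{n_0})$. Since $\tau_{n_0}\ge T/2$ and $e^{-TA/2}$ is bounded from $X$ to $D(A^m)$, inequality \eqref{ind} holds for $n=n_0$ if $R$ is small enough.

\textbf{Iterative step.} Assume \eqref{ind} for some $n$, and take $\tau_n$ as the origin of time. By \eqref{cost}, some $\tilde p\in L^2(0,T_n)$ brings the solution of \eqref{y} from $v(0)$ to $0$, with
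\[
\norm{\tilde p}_{L^2}\le e^{\nu/T_n-a_n}\le e^{-8a_n/9}.
\]
Let $h_n=e^{-4a_n/9}$, so that $h_n\le T_n$ if $n_0$ is large. Divide $[0,T_n]$ into equal intervals of length between $h_n/2$ and $h_n$. On each of them, let $p$ be the mean value of $\tilde p$. Then
\[
\norm{p}_{L^\infty}\le(2/h_n)^{1/2}\norm{\tilde p}_{L^2}\le\sqrt2\,e^{-2a_n/3},
\]
which is at most $\min\{c_0,\eta\}$ if $n_0$ is large. Thus \eqref{est} applies with $\varepsilon\le3e^{-2a_n/3}$. The solution $y$ of \eqref{y} with control $p$ satisfies
\[
\langle y(T_n),\varphi_k\rangle=\langle B\varphi_1,\varphi_k\rangle\int_0^{T_n}e^{-\lambda_k(T_n-t)}(\tilde p-p)\,dt.
\]
On each subinterval, $\tilde p-p$ has mean zero and the exponential oscillates by at most $\lambda_kh_n$. Hence $\norm{\Pi_{\Lambda_n}y(T_n)}\le C\Lambda_nh_n\norm{\tilde p}_{L^2}\le C\Lambda_ne^{-4a_n/3}$. Together with \eqref{est}, this gives
\[
\sup_{t\in[0,T_n]}\norm{v(t)}\le Ce^{-2a_n/3},\qquad\norm{\Pi_{\Lambda_n}v(T_n)}\le Cg(\Lambda_n)e^{-4a_n/3}\le Ce^{-11a_n/9}.
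\]
Now take $p=0$ on $[T_n,3T_n)$. Since $\Lambda_nT_n\ge a_n$, the frequencies above $\Lambda_n$ gain a factor $e^{-a_n}$ in time $T_n$. Therefore $\norm{v(2T_n)}\le Ce^{-11a_n/9}$. Since $T_n\ge9\nu/a_n$, we conclude that
\[
\norm{v(3T_n)}_m\le CT_n^{-m}e^{-11a_n/9}\le Ca_n^me^{-11a_n/9}\le e^{-a_{n+1}}
\]
if $n_0$ is large. This completes the induction.

Finally, $\norm{v(t)}\le Ce^{-2a_n/3}$ on $[\tau_n,\tau_{n+1}]$ and $\tau_n\uparrow T$. So $v(t)\to0$ as $t\uparrow T$.
\end{proof}

\begin{oss}
If $f(\lambda)\le Ce^{C\sqrt\lambda}$, then $T_n\le C/a_n$. For $T\le1$ one can therefore take $a_{n_0}\le C/T$ and $R=e^{-C/T}$, with $C$ independent of $T$. This radius has the same form as the one in \cite[Theorem 3.1]{acu3}.
\end{oss}

\subsection{Proof of Theorem \ref{main} (ii)}
The operator $S$ is a direct sum of finite-dimensional blocks. Each block imposes one inequality on the primitive of a control that reaches the ground state. We first study a single block, then assemble the blocks, and finally chain the inequalities.

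\subsubsection{A single block}\label{block}
Fix an integer $J\ge0$ and real numbers such that
\begin{equation}\label{data}
M\ge1,\qquad\ell\ge1,\qquad J+2\le\Lambda,\qquad\ell+1\le\kappa_j\le\kappa_j'\le\Lambda\quad(0\le j\le J).
\end{equation}
Set $\delta=\Lambda^{-7}$, $M_j=2^jM$ and $c_j=1/M_j$. In this part all constants are absolute, and $c_0$ stands for $1/M$. We regard $E=\RR\times\CC^{J+1}$ as a real Euclidean space, with points $Z=(w,z_0,\dots,z_J)$, $z_j=x_j+iy_j$. Define
\[
\mathsf AZ=\big(\ell w,(\kappa_jx_j+i\kappa_j'y_j)_j\big),\qquad\mathsf SZ=\big(0,(iM_jz_j)_j\big),\qquad\mathsf b=(0,i,\dots,i).
\]
The field $\mathsf SZ+\mathsf b$ rotates $z_j$ about the point $-c_j$. This keeps $z_j$ in a disc that touches the origin from the side $x_j\le0$. The next lemma tilts the axes so that $w$ integrates $\sum_jx_j$.

\begin{lem}\label{tilt}
There is an orthogonal map $\mathsf O$ of $E$ such that all $2J+3$ real coordinates of $\mathsf O\mathsf b$ are at least $\delta^2/2$, and $\mathsf G:=\mathsf O^{-1}\mathsf A\mathsf O-\mathsf A$ satisfies
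\begin{equation}\label{G}
\norm{\mathsf G}\le\delta\Lambda,\qquad\Big|(\mathsf GZ)_w-\delta\sum_jx_j\Big|\le4\delta^2\Lambda^2|Z|,\quad\forall\,Z\in E.
\end{equation}
\end{lem}

\begin{proof}
Let $\mathsf K$ be the skew-symmetric matrix whose only nonzero entries are $\mathsf K_{w,x_j}=-\mathsf K_{x_j,w}=(\ell-\kappa_j)^{-1}$. Then $\mathsf K\mathsf b=0$. The commutator $[\mathsf A,\mathsf K]$ has entries $1$ in the same positions and $0$ elsewhere. Both matrices have norm at most $\Lambda^{1/2}$. By Taylor's formula,
\[
\norm{e^{-\delta\mathsf K}\mathsf Ae^{\delta\mathsf K}-\mathsf A-\delta[\mathsf A,\mathsf K]}\le2\delta^2\Lambda^2.
\]
The vector $\mathbf 1=(1,1,\dots,1)\in\RR\times\CC^{J+1}$ is orthogonal to $\mathsf b$. Let $\mathsf O_1$ be the rotation by the angle $\delta^2$ from $\mathsf b$ towards $\mathbf 1$, and set $\mathsf O=\mathsf O_1e^{\delta\mathsf K}$. Then
\[
\mathsf O\mathsf b=\cos(\delta^2)\,\mathsf b+\sin(\delta^2)\sqrt{\tfrac{J+1}{J+2}}\;\mathbf 1,
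\]
which proves the first claim. Since $\norm{\mathsf O_1-I}\le\delta^2$, we obtain $\norm{\mathsf G-\delta[\mathsf A,\mathsf K]}\le4\delta^2\Lambda^2$. This implies \eqref{G}, because $\Lambda\ge2$.
\end{proof}

\begin{prop}\label{key}
There are absolute constants $\Lambda_*$ and $C$ with the following property. Assume \eqref{data} with $\Lambda\ge\Lambda_*$. Let $0<T\le1$ and $p\in L^1(0,T)$, and let $Z:[0,T]\to E$ be an absolutely continuous solution of
\begin{equation}\label{Z}
Z'+(\mathsf A+\mathsf G)Z+p\,(\mathsf SZ+\mathsf b)=0,\qquad Z(T)=0.
\end{equation}
Set
\[
P(t)=\int_t^Tp(s)\,ds,\qquad\theta_j(t)=\dist(M_jP(t),2\pi\ZZ),\qquad\LL[h]=\int_0^Te^{-\ell(T-t)}h(t)\,dt.
\]
Then
\begin{equation}\label{keyineq}
\LL[\theta_0]\le2^{1-J}\LL[\theta_J]+CM\Lambda^9\omega,\qquad\omega:=(1+|Z(0)|)e^{-\ell T}.
\end{equation}
\end{prop}

\begin{proof}
We shall use two elementary facts:
\begin{equation}\label{facts}
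\LL[h'+\ell h]=-e^{-\ell T}h(0)\ \text{ if }h(T)=0,\qquad\LL\Big[\int_\cdot^Th\Big]\le\LL[h]\ \text{ if }h\ge0.
\end{equation}

\textbf{First step: an upper bound for $Z$.} Let $q_j=c_j(e^{iM_jP}-1)$ and $Q=(0,q_0,\dots,q_J)$. Then $Q'+p(\mathsf SQ+\mathsf b)=0$. Since $\theta_j\le2^j\theta_0$, we have
\begin{equation}\label{qj}
\tfrac2\pi c_j\theta_j\le|q_j|\le c_j\theta_j\le c_0\theta_0.
\end{equation}
In particular $|Q|\le\Lambda c_0\theta_0$. Also $|Q|\le2\sum_jc_j\le4$. The difference $W=Z-Q$ solves
\[
W'+(\mathsf A+\mathsf G)W+p\,\mathsf SW=-(\mathsf A+\mathsf G)Q.
\]
Here $\mathsf S$ is skew-symmetric, and $\mathsf A+\mathsf G$ is symmetric with spectrum in $[\ell,\Lambda]$. Hence $|W|'+\ell|W|\le\Lambda|Q|$ a.e., and so $e^{-\ell(T-t)}|W(t)|\le4\omega+\Lambda\LL[|Q|]$ for all $t$. Integrating over $[0,T]$, we find
\begin{equation}\label{step1}
\LL[|Z|]\le C\big(\Lambda^2c_0\LL[\theta_0]+\omega\big).
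\end{equation}

\textbf{Second step: a quantity of fixed sign.} Let $\zeta_j=z_j+c_j$, and let $r_j$ be the $z_j$-component of $-\mathsf GZ$. Then $|r_j|\le\delta\Lambda|Z|$ and
\begin{equation}\label{zeta}
\zeta_j'+iM_jp\,\zeta_j=-\kappa_jx_j-i\kappa_j'y_j+r_j,\qquad\zeta_j(T)=c_j.
\end{equation}
Since $\kappa_j\le\kappa_j'$ and $x_j(x_j+c_j)+y_j^2=|\zeta_j|^2-c_j\operatorname{Re}\zeta_j$, it follows that
\[
\operatorname{Re}(\overline{\zeta_j}\zeta_j')\le-\kappa_j|\zeta_j|\,(|\zeta_j|-c_j)+|\zeta_j||r_j|.
\]
Thus $\rho_j:=\max\{|\zeta_j|-c_j,0\}$ satisfies $\rho_j'+\kappa_j\rho_j\le|r_j|$ a.e., with $\rho_j(T)=0$ and $\rho_j(0)\le|Z(0)|$. By \eqref{facts} and $\kappa_j\ge\ell+1$,
\[
\LL[\rho_j]\le\omega+\delta\Lambda\LL[|Z|].
\]
The first component of \eqref{Z} is $w'+\ell w=-(\mathsf GZ)_w$, which does not contain $p$. By \eqref{facts} and \eqref{G},
\[
\Big|\sum_j\LL[x_j]\Big|\le\delta^{-1}\omega+4\delta\Lambda^2\LL[|Z|].
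\]
Since $x_j\le|\zeta_j|-c_j\le\rho_j$, the functions $d_j:=2\rho_j-x_j$ are nonnegative. The last two estimates and $J+1\le\Lambda$ give
\begin{equation}\label{step2}
\sum_j\LL[d_j]\le C\big(\delta\Lambda^2\LL[|Z|]+\delta^{-1}\omega\big).
\end{equation}

\textbf{Third step: $d_j$ controls the angle $\theta_j$.} With $\xi=|\zeta_j|-c_j$ we have the identity $|z_j|^2=2c_j(\xi-x_j)+\xi^2$. From $x_j\le\xi\le\rho_j$ we get $\xi-x_j\le d_j$ and $|\xi|\le d_j$. Therefore
\begin{equation}\label{zd}
|z_j|\le\sqrt{2c_jd_j}+d_j.
\end{equation}
Multiply \eqref{zeta} by $e^{-iM_jP}$ and integrate over $[t,T]$. This yields $|z_j-q_j|\le\int_t^T(\Lambda|z_j|+|r_j|)\,ds$ at time $t$. By \eqref{qj} and \eqref{zd},
\[
\tfrac2\pi c_j\theta_j\le\sqrt{2c_j}\Big(\sqrt{d_j}+\Lambda\int_t^T\sqrt{d_j}\,ds\Big)+d_j+\int_t^T(\Lambda d_j+|r_j|)\,ds.
\]
We multiply by $\theta_j(t)$. To the first term we apply Young's inequality and then the Cauchy--Schwarz inequality, and in the other terms we use $\theta_j\le\pi$. The result is
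\[
c_j\theta_j^2\le C\Big(d_j+\int_t^T(\Lambda^2d_j+|r_j|)\,ds\Big).
\]
Now apply $\LL$ and sum over $j$. By \eqref{facts}, \eqref{step2} and \eqref{step1},
\[
\sum_jc_j\LL[\theta_j^2]\le C\big(\delta\Lambda^4\LL[|Z|]+\delta^{-1}\Lambda^2\omega\big)\le C\big(\delta\Lambda^6c_0\LL[\theta_0]+\delta^{-1}\Lambda^2\omega\big).
\]
Dividing by $c_0$ and recalling that $\delta=\Lambda^{-7}$, we obtain
\begin{equation}\label{step3}
\sum_{j=0}^J2^{-j}\LL[\theta_j^2]\le C\Lambda^{-1}\LL[\theta_0]+CM\Lambda^9\omega.
\end{equation}

\textbf{Fourth step: summation of the scales.} We claim that, pointwise,
\begin{equation}\label{dyadic}
\theta_0\le\sum_{j=0}^J2^{-j}\theta_j^2+2^{-J}\theta_J.
\end{equation}
If $2^J\theta_0<1$, then $\theta_J=2^J\theta_0$ and the claim holds. Otherwise, let $j\in\{0,\dots,J\}$ be the least index with $2^j\theta_0\ge1$. Then $2^j\theta_0\le\pi$, so $\theta_j=2^j\theta_0\ge1$ and $2^{-j}\theta_j^2\ge\theta_0$. This proves \eqref{dyadic}. Choose $\Lambda_*$ so that $C/\Lambda_*\le1/2$ in \eqref{step3}. Then \eqref{keyineq} follows from \eqref{step3} and \eqref{dyadic}.
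\end{proof}

\subsubsection{Construction of the operator}
By Remark \ref{shift} we take $\lambda_1=0$. Then \eqref{gap} and \eqref{doub} give $\lambda_k\ge\gamma^2(k-1)^2$ and $\lambda_{2^{i+1}}\le K^i\lambda_2$. From $\{\lambda_{2^i}\}_{i\ge1}$ we extract a sequence $\{\ell_n\}_{n\ge1}$, taking $\ell_1\ge1$ and letting $\ell_{n+1}$ be the first term that is at least $2\ell_n$. Thus
\[
2\ell_n\le\ell_{n+1}\le2K\ell_n.
\]
We claim that there are integers $0=m_1\le m_2\le\dots$ such that, with $J_n=m_{n+1}-m_n$,
\begin{equation}\label{mn}
2^{m_{n+1}}\le f(\ell_n),\qquad m_{n+1}=o(\ell_n),\qquad\sum_n\frac{J_n}{\ell_n}=\infty.
\end{equation}
Indeed, $\int_{\ell_n}^{\ell_{n+1}}\lambda^{-2}\log f\,d\lambda\le2K\ell_{n+1}^{-1}\log f(\ell_{n+1})$. Since $\II(f)=\infty$, the nondecreasing sequence $s_n=\min\{\log_2f(\ell_n),\ell_n\}$ satisfies $\sigma_n:=1+\sum_{i\le n}s_i/\ell_i\to\infty$. By the Abel--Dini theorem, $\sum s_n/(\sigma_n\ell_n)=\infty$. Set
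\[
m_{n+1}=\max_{i\le n}\lfloor s_i/\sigma_i\rfloor.
\]
The first two properties in \eqref{mn} follow from the definition of $s_n$ and from $1\le\sigma_n\to\infty$. The third follows from
\[
\infty=\sum_n\frac{m_{n+1}}{\ell_n}=\sum_iJ_i\sum_{n\ge i}\frac1{\ell_n}\le2\sum_i\frac{J_i}{\ell_i}.
\]
Note that \eqref{mn} forces $m_n\to\infty$.

Fix an integer $a$ with $2^a>2K$, and set $\Lambda_n=\lambda_{2^{an+1}}$. We have $J_n\le\ell_n$ and $2^{n-1}\le\ell_n\le\ell_1(2K)^n$. So there are $n_0$ and $q_0$ such that, for all $n\ge n_0$:
\begin{itemize}
\item the $2J_n+2$ indices $2^{an}+1,\dots,2^{an}+2J_n+2$ are smaller than $2^{an+1}$,
\item the corresponding eigenvalues lie in $[\ell_n+1,\Lambda_n]$,
\item $\max\{J_n+2,\Lambda_*\}\le\Lambda_n\le\ell_n^{q_0}$.
\end{itemize}
Let $E_n$ be spanned by the eigenfunctions with these indices and by the eigenfunction with eigenvalue $\ell_n$. The index of the latter is a power of $2$ and the other indices are not. So the spaces $E_n$ are orthogonal to each other and to $\varphi_1$.

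Listing the eigenfunctions of $E_n$ in increasing order, we identify $E_n$ with the space $E$ of Section \ref{block}, where
\[
J=J_n,\qquad\ell=\ell_n,\qquad\Lambda=\Lambda_n,\qquad M=2^{m_n}.
\]
Then \eqref{data} holds and $A|_{E_n}=\mathsf A$. We define $S$ on $E_n$, and the component $b_n$ of $b$ in $E_n$, by
\[
S|_{E_n}=\mathsf O\mathsf S\mathsf O^{-1},\qquad b_n=\Lambda_n^{-1}\mathsf O\mathsf b.
\]
For the eigenfunctions $\varphi_k$ that belong to no $E_n$ we set $S\varphi_k=0$, with $\langle b,\varphi_1\rangle=0$ and $\langle b,\varphi_k\rangle=1/k$ if $k\ge2$. Since $\norm{b_n}^2\le\Lambda_n^{-1}$, we have $b\in X$. On its maximal domain, $S$ is skew-adjoint. Let $B$ be given by \eqref{B}.

\emph{Proof of property 1.} The norm of $S|_{E_n}$ is $2^{m_{n+1}}\le f(\ell_n)$, and $\ell_n$ is the least eigenvalue of $A|_{E_n}$. So $B$ is dominated by $f(A)$. Its symmetric part is bounded, which gives \eqref{form}. Moreover $B\varphi_1=\varphi_1+b$, and for $\varphi_k\in E_n$ Lemma \ref{tilt} gives
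\[
\langle b,\varphi_k\rangle\ge\tfrac12\Lambda_n^{-15}\ge\tfrac12\lambda_k^{-15q_0}.
\]
For the other $k\ge2$ we have $1/k\ge\frac\gamma2\lambda_k^{-1/2}$. Thus \eqref{rank} holds, and Theorem \ref{suff} gives \eqref{cost}.

\emph{Proof of property 2.} Put $\tilde u(t)=\exp(\int_0^tp)\,u(t)$. Being a weak solution requires that the coefficient $\tilde u_1$ be constant and that the component $U_n$ of $\tilde u$ in $E_n$ solve
\begin{equation}\label{Un}
U_n'+AU_n+p\,(SU_n+\tilde u_1b_n)=0.
\end{equation}
The same equation holds on each remaining eigenline. These linear ordinary differential equations have unique solutions, and
\[
\sup_{t\in[0,T]}\norm{U_n(t)}\le\norm{U_n(0)}+|\tilde u_1|\norm{p}_{L^1}\norm{b_n}.
\]
The right-hand side is square summable. So the series of the components converges uniformly in $X$, and $\norm{\tilde u(t)}\le(1+\norm{b}\norm{p}_{L^1})\norm{u_0}$. Property 2 follows.

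\subsubsection{Proof of property 3}
Let $u(T)=\varphi_1$, and suppose first that $T\le1$. Then $\tilde u_1\ne0$. By \eqref{Un}, the function $Z=\Lambda_n\mathsf O^{-1}U_n/\tilde u_1$ solves \eqref{Z}, and $|Z(0)|\le C\Lambda_n$ with $C$ independent of $n$. Set
\[
\vartheta_n(t)=\frac1\pi\dist(2^{m_n}P(t),2\pi\ZZ)\in[0,1],\qquad F_n=\int_0^Te^{-\ell_n(T-t)}\vartheta_n(t)\,dt\in[0,1].
\]
For the $n$-th block, $\theta_0=\pi\vartheta_n$ and $\theta_J=\pi\vartheta_{n+1}$. By H\"older's inequality,
\[
\int_0^Te^{-\ell_n(T-t)}\vartheta_{n+1}\,dt\le\int_0^T\big(e^{-\ell_{n+1}(T-t)}\vartheta_{n+1}\big)^{\ell_n/\ell_{n+1}}dt\le F_{n+1}^{\ell_n/\ell_{n+1}}.
\]
Hence Proposition \ref{key} gives
\[
F_n\le2^{1-J_n}F_{n+1}^{\ell_n/\ell_{n+1}}+C\,2^{m_n}\Lambda_n^{10}e^{-\ell_nT}.
\]
Fix $0<T'<T$. Since $m_n=o(\ell_n)$ and $\Lambda_n\le\ell_n^{q_0}$, the last term is at most $\frac12e^{-\ell_nT'}$ for all large $n$. For such $n$,
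\[
F_n^{1/\ell_n}\le\max\Big\{2^{(2-J_n)/\ell_n}F_{n+1}^{1/\ell_{n+1}},\;e^{-T'}\Big\}.
\]
We iterate from $n$ to any $n'\ge n$, using $F_{n'+1}\le1$ and $\sum_{i\ge n}2/\ell_i\le4/\ell_n$:
\[
F_n^{1/\ell_n}\le2^{4/\ell_n}\max\Big\{2^{-\sum_{i=n}^{n'}J_i/\ell_i},\;e^{-T'}\Big\}.
\]
The series diverges by \eqref{mn}. Letting $n'\to\infty$, we get $F_n\le16e^{-\ell_nT'}$ for all large $n$. Consequently, for $T-T'<t_0<T$,
\[
\int_{t_0}^T\vartheta_n\,dt\le e^{\ell_n(T-t_0)}F_n\longrightarrow0.
\]
As $T'<T$ is arbitrary, $\exp(i2^{m_n}P)\to1$ in measure on $(0,T)$. On the other hand, $P'=-p$ implies
\[
\Big|\int_t^Tp(s)\exp(i2^{m_n}P(s))\,ds\Big|\le2^{1-m_n}\longrightarrow0,\qquad\forall\,t\in[0,T].
\]
By dominated convergence, $P\equiv0$. So $p=0$ a.e., and $e^{-TA}u_0=\varphi_1$ gives $u_0=\varphi_1$.

If $T>1$, we apply this conclusion on successive intervals of length at most $1$, going backwards from $T$. The proof of Theorem \ref{main} is complete.\qed

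\section{Operators without the form bound}\label{Sym}
When \eqref{form} is dropped, the admissible growth is only linear. Part (i) below is an abstract counterpart of the linear test in \cite{bm}, and we include it to identify the threshold.

\begin{thm}\label{sym}
Let $f$ be a weight.
\begin{itemize}
\item[(i)] Suppose that $\sup_kf(\lambda_k)/(1+\lambda_k)<\infty$. Let $B$ be dominated by $f(A)$, and assume \eqref{cost}. Then for all $T,\eta>0$ there is $R>0$ with the following property. For every $u_0\in V$ with $\norm{u_0-\varphi_1}<R$ there is a control with $|p|\le\eta$ for which \eqref{u} has a unique strict solution, and $u(T)=\psi_1(T)$.
\item[(ii)] Suppose that $\sup_kf(\lambda_k)/(1+\lambda_k)=\infty$, and assume \eqref{gap}. Then there is an operator $B$, dominated by $f(A)$, that satisfies \eqref{rank}, \eqref{cost} and $|\langle B\varphi,\varphi\rangle|\le C\langle f(A)\varphi,\varphi\rangle$ on $\DD$, and has the following property. If $T>0$, $p\in L^1(0,T)$, and a weak solution of \eqref{u} satisfies $u(T)=\psi_1(T)$, then $p=0$ a.e.\ and $u_0=\varphi_1$.
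\end{itemize}
\end{thm}

\begin{proof}
We take $\lambda_1=0$. Part (i) follows from Propositions \ref{propest} (b) and \ref{iter}.

For (ii), choose indices $2\le k_1<k_2<\dots$ with $f(\lambda_{k_n})/\lambda_{k_n}\to\infty$. Let $H$ be the self-adjoint operator with $H\varphi_{k_n}=(-1)^nf(\lambda_{k_n})\varphi_{k_n}$ and $H\varphi_k=0$ for the other indices. Set
\[
B=H+I+\langle\,\cdot\,,\varphi_1\rangle\sum_{k\ge2}\frac{\varphi_k}k.
\]
The two bounds on $B$ are immediate. Condition \eqref{rank} follows from \eqref{gap}, and \eqref{cost} from Theorem \ref{suff}.

Let $u$ be a weak solution with $u(T)=\varphi_1$, and let $P(t)=\int_t^Tp$. Then $u_1=e^P$. Write $k=k_n$, $\lambda=\lambda_k$ and $d=(-1)^nf(\lambda)$. The function $\zeta=1+kd\,u_k/u_1$ satisfies
\[
\zeta'+(\lambda+dp)\zeta=\lambda,\qquad\zeta(T)=1,\qquad|\zeta|\le Cd^2.
\]
The last bound is uniform in $n$, because $u$ is bounded and $k\le C|d|$. With $h(t)=e^{-\lambda(T-t)-dP(t)}$ we have $(h\zeta)'=\lambda h$, and therefore
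\[
\lambda\int_s^th\le Cd^2\big(h(s)+h(t)\big),\qquad0\le s<t\le T.
\]
Raise this to the power $1/|d|$ and let $n\to\infty$, first through even and then through odd values. Since $\lambda/|d|\to0$, we find that on every interval $[s,t]$ the function $P$ stays between $P(s)$ and $P(t)$. So $P$ is monotone. As $P(T)=0$, it has constant sign, and $dP\ge0$ for all $n$ of one parity. For these $n$,
\[
h(0)\zeta(0)=1-\lambda\int_0^Th\ge e^{-\lambda T},
\]
so that $e^{|d||P(0)|}\le\zeta(0)\le Cd^2$. Letting $n\to\infty$ gives $P(0)=0$. By monotonicity $P\equiv0$, hence $p=0$ and $u_0=\varphi_1$.
\end{proof}

\begin{oss}
The weight $f(\lambda)=(1+\lambda)\log(e+\lambda)$ shows that \eqref{form} cannot be relaxed in Theorem \ref{main} (i), even by a logarithm. The two counterexamples have different causes. In Theorem \ref{sym} (ii), $A+cB$ is unbounded below for every $c\ne0$, so the Cauchy problem is ill posed. In Theorem \ref{main} (ii) it is well posed for every control.
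\end{oss}

\section{Applications}\label{App}
In both examples $X=L^2(0,1)$, $\lambda_1=0$ and $\psi_1\equiv\varphi_1=1$.

\subsection{Fokker--Planck equation with higher order terms}
Let $n\ge1$, $a\in C^1([0,1])$ and $\chi\in C_c^\infty(0,1)$. Consider
\begin{equation}\label{FP}
\begin{cases}
u_t-u_{xx}+p(t)\Big[(x^3u)_x-(au_x)_x+\partial_x^n\big(\chi\,\partial_x(\chi\,\partial_x^nu)\big)\Big]=0,\\
u_x(t,0)=u_x(t,1)=0.
\end{cases}
\end{equation}
The case $a=\chi=0$ is treated in \cite[Section 5.1]{acu3}. Here the control also acts on the diffusion and on a dispersive term of order $2n+1$.

Let $A$ be the Neumann Laplacian, which satisfies \eqref{gap}, and let $B$ be the operator in brackets. Since $D(A^{n+1/2})\hookrightarrow H^{2n+1}(0,1)$, the operator $B$ is dominated by $(I+A)^{n+1/2}$. The last term of $B$ is skew-symmetric, so for $\varphi\in\DD$
\[
\langle B\varphi,\varphi\rangle=\int_0^1\big((x^3\varphi)'\varphi+a\varphi'^2\big)\,dx,
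\]
and \eqref{form} holds. Finally, $B\varphi_1=3x^2$ has mean $1$, and its coefficient on $\sqrt2\cos(k\pi x)$ is $6\sqrt2(-1)^k/(k\pi)^2$. This gives \eqref{rank}. By Theorems \ref{suff} and \ref{main} (i), every realization of \eqref{FP} is exactly controllable to $1$ in any time, from an $L^2$-neighbourhood of $1$.

\subsection{Degenerate parabolic equation with Neumann boundary conditions}
Let $\mu(x)=x^{2-\alpha}$ and consider
\begin{equation}\label{deg}
\begin{cases}
u_t-(x^\alpha u_x)_x+p(t)\mu(x)(u_x+u)=0,\\
(x^\alpha u_x)(t,0)=u_x(t,1)=0.
\end{cases}
\end{equation}
Here $A\varphi=-(x^\alpha\varphi')'$ with these boundary conditions, and $B\varphi=\mu(\varphi'+\varphi)$. We take the following facts from \cite[Section 5.4]{acu3}. For all $\alpha\in[0,2)$, the operator $A$ satisfies i) and \eqref{gap}, its eigenfunctions are continuous on $[0,1]$, and
\[
\langle\mu,\varphi_1\rangle=\frac1{3-\alpha},\qquad|\langle\mu,\varphi_k\rangle|=\frac{(2-\alpha)^{3/2}}{\lambda_k},\quad\forall\,k\ge2.
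\]
Since $B\varphi_1=\mu$, Theorem \ref{suff} gives \eqref{cost} in this whole range. Hypothesis \eqref{half} confines the result of \cite{acu3} to $\alpha\le4/3$.

For $\alpha>3/2$ we must specify the notion of solution, because the drift changes the nature of the endpoint $0$. For $|c|\le1$, let $\mathcal G_ch=(x^\alpha h')'-c\mu h'$. Its scale and speed densities are $x^{-\alpha}e^{-\phi}$ and $e^{\phi}$, where $\phi(x)=cx^{3-2\alpha}/(2\alpha-3)$. So $0$ is an entrance boundary for $c\le0$ and an exit boundary for $c>0$. We take as domain
\[
\{h\in C([0,1])\cap C^2(0,1):\ \mathcal G_ch\in C([0,1]),\ h'(1)=0\},
\]
with the further condition $(\mathcal G_ch)(0)=0$ when $c>0$. By Feller's theorem \cite[Chapter 8, Theorem 1.1]{ek}, $\mathcal G_c$ generates a strongly continuous contraction semigroup on $C([0,1])$. The \emph{Feller solution} of \eqref{deg} follows the semigroup generated by $\mathcal G_c-c\mu$ on each interval where $p=c$.

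\begin{thm}
Let $4/3<\alpha<2$ and $T>0$. There is $R>0$ such that \eqref{deg} can be steered to $1$ in time $T$, by a step control, from every $u_0$ with $\norm{u_0-1}_{L^2}<R$ in the following class:
\begin{itemize}
\item[(a)] $u_0\in D(A^{1/2})$, with strict solutions, if $\alpha\le3/2$;
\item[(b)] $u_0\in C([0,1])$, with Feller solutions, if $\alpha>3/2$.
\end{itemize}
\end{thm}

\begin{proof}
Every $\varphi\in D(A)$ satisfies
\begin{equation}\label{flux}
x^\alpha\varphi'(x)=-\int_0^xA\varphi.
\end{equation}

(a) By \eqref{flux}, $\mu\varphi'=-x^{3-2\alpha}\cdot\frac1x\int_0^xA\varphi$. Hardy's inequality gives $\norm{\mu\varphi'}\le2\norm{A\varphi}$. So $B$ is dominated by $I+A$, and Theorem \ref{sym} (i) applies.

(b) We check \eqref{est} with $c_0=1$. By \eqref{flux}, $|\varphi_k'(x)|\le\lambda_k\norm{\varphi_k}_{L^\infty}x^{1-\alpha}$. Define $l$ by $l^{2-\alpha}=(2-\alpha)/(2+2\lambda_k)$. On any interval of length $l$, the oscillation of $\varphi_k$ is at most $\frac12\norm{\varphi_k}_{L^\infty}$. As $\norm{\varphi_k}=1$, it follows that $\norm{\varphi_k}_{L^\infty}\le2l^{-1/2}$. Hence, for some $s=s(\alpha)$,
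\begin{equation}\label{eig}
\norm{\varphi_k}_{L^\infty}+\norm{(\mu\varphi_k)'}_{L^1}\le C(1+\lambda_k)^s.
\end{equation}
Together with \eqref{gap}, this shows that $D(A^m)\hookrightarrow C([0,1])$ for $m=s+1$.

Let $h\in D(\mathcal G_c)$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We integrate $\mathcal G_ch$ by parts against $\chi(x/\epsilon)\varphi_k(x)$, moving all derivatives off $h$. The terms containing derivatives of $\chi$ are $O(\epsilon^{\alpha-1}+\epsilon^{2-\alpha})$. Letting $\epsilon\to0$, we obtain
\begin{equation}\label{weakdeg}
\langle\mathcal G_ch,\varphi_k\rangle=-\lambda_k\langle h,\varphi_k\rangle-c\,h(1)\varphi_k(1)+c\int_0^1h\,(\mu\varphi_k)'\,dx.
\end{equation}
In particular, Feller solutions follow $e^{-tA}$ while $p=0$.

Since $\mathcal G_c1=0$, the function $v=u-1$ is a mild solution of $v'=(\mathcal G_c-c\mu)v-c\mu$ where $p=c$. Contractivity gives $\norm{v(t)}_{L^\infty}\le C\varepsilon$ on $[0,\tau]$. By \eqref{weakdeg}, \eqref{eig} and the density of $D(\mathcal G_c)$, the coefficient $w_k=\langle v-y,\varphi_k\rangle$ satisfies
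\[
|w_k'+\lambda_kw_k|\le C(1+\lambda_k)^s\varepsilon^2,\qquad w_k(0)=0.
\]
At most $C\Lambda^{1/2}$ eigenvalues lie below $\Lambda\ge1$. So \eqref{est} holds with $g(\lambda)=(1+\lambda)^{s+1}$, and Proposition \ref{iter} concludes the proof.
\end{proof}

\end{document}
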